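# The Learning Horizon of Delayed Information without Reversibility

Claude

*Autonomous unpublished manuscript*

## Abstract

A report about a Markov world loses value exponentially in its delay $d$. Szpankowski showed that, for a reversible world, a model fitted to a trajectory of length $n$ still recovers the temporal information in relative error up to $d$ of order $\sqrt n$. Around a chain whose second eigenvalue has a Jordan block of size $m$, he conjectured a uniform horizon $n^{1/(2m)}$. How far does a model really reach? We answer this for the temporal information and for the DeGroot ceiling (the $\beta$-mixing coefficient), around every chain with positive entries and nonzero second eigenvalue $\lambda_2$. The main lower bounds come from a *revival*: nearly coalescing modes amplify the model's error, and their own transient growth cancels exactly at delay $d$.

First, on every small fixed neighborhood and for large $d$, the minimax relative error has order $\min\{1,d^{2a-1}/\sqrt n\}$, where $a$ is the largest algebraic multiplicity at modulus $|\lambda_2|$. The horizon is therefore $n^{1/(4a-2)}$. This disproves the conjecture, although its exponent is correct on neighborhoods of radius $n^{-1/2}$. Second, when $a\ge2$, no learned betting rule secures a positive fraction of the ceiling over the neighborhood at delays of larger order. Third, for $N$-state chains with entries at least a constant times $1/N$ and $|\lambda_2|$ bounded below, the horizon has order $Nn^{1/(4N-6)}$ as long as $N^{4N-6}\le n$. For $C\log n\le N\le n^{o(1)}$ it is logarithmic, and we find its exact constant.

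## 1 Introduction

Howard (1966) and DeGroot (1962) value an observation by the expected gain from acting on it. Szpankowski (2026) studies this gain when the observation is the state $S_{t-d}$ of a Markov chain and the action is paid according to $S_t$. Two values are central to his theory. The *temporal information* $\mathcal T(d)=I(S_{t-d};S_t)$ is the gain of a log-utility bettor (see also Szpankowski and Vaccaro, 2026). The *DeGroot ceiling* $\bar{\mathcal V}(d)$ is the largest gain in any decision whose rewards have span at most one. Both are exponentially small in $d$, so one asks for which delays they can be learned in relative error from $n$ transitions.

For reversible chains, Szpankowski proves that plug-in estimators based on lag-$d$ pairs stop at $d^*=\log n/(2\log(1/|\lambda_2|))$. A fitted kernel learns $\mathcal T(d)$ up to order $\sqrt n$, and no estimator goes further. He extends this to diagonalizable chains with a simple leading eigenvalue or pair, with constants that depend on the conditioning of the eigenbasis. His Remark 8 treats a Jordan block of size $m$. An error $\epsilon$ in the kernel then moves the eigenvalue by $\epsilon^{1/m}$, and he conjectures a horizon of order $n^{1/(2m)}$, uniformly over a neighborhood.

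The ceiling is the $\beta$-mixing coefficient, whose estimation has been studied by McDonald et al. (2011), Grünewälder and Khaleghi (2024), and Wolfer and Alquier (2024). Their guarantees are additive. Judd and Esposito (2026) prove lower bounds for the time at which this coefficient crosses a threshold, using lags comparable to the mixing time. Our local results concern much longer lags, where the target lies far below $n^{-1/2}$.

The linear algebra has its own history. Bounds on the relative sensitivity of a matrix exponential through the square of its transient growth go back to Van Loan (1977) and Kågström (1977), and Proposition 1 is a discrete version of that argument. In quantum sensing, Luo et al. (2022) exploit the slow oscillation of a nearly defective two-mode system. Liu et al. (2024) show that Fisher information can grow as $t^{4m-2}$ at a Jordan block of size $m$, by the same product of two transients that appears below. What we need in addition is an exact cancellation, in every dimension and inside the stochastic matrices. Heinrich and Kahn (2018) exhibit an analogous gap between pointwise and uniform rates for finite mixtures.

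The mechanism is as follows. Relative to $|\lambda_2|^j$, a Jordan block of size $a$ grows like $j^{a-1}$. An error $\epsilon$ made at an intermediate step is amplified both before and after that step, so summing over the steps gives $\epsilon d^{2a-1}$. At the defective chain itself the signal has size $d^{a-1}$, and the ratio $\epsilon d^a$ gives the conjectured horizon. But an arbitrarily small change of the chain splits the eigenvalue into $a$ modes that return to a common phase at time $d$. The signal then has size $1$, while the error is still $\epsilon d^{2a-1}$.

**Contributions.** All chains below have positive entries and $\lambda_2\ne0$. We give:

(i) An explicit revival of every order (Section 3).

(ii) The minimax rate on small fixed neighborhoods of every chain, the conjectured exponent at radius $n^{-1/2}$, and the rate at all small radii above $n^{-1/2}$ around a reversible chain (Section 4).

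(iii) A zero–one law for learning how to bet on a stale report when a leading eigenvalue is repeated (Section 5).

(iv) The dependence on the number of states, including a sharp logarithmic horizon when that number is between $C\log n$ and $n^{o(1)}$ (Section 6).

## 2 Setup

Let $\mathcal S=\{1,\dots,N\}$ with $N\ge2$, and let $\mathcal P_\kappa$ be the set of stochastic matrices with all entries at least $\kappa>0$. Measures are row vectors with the $\ell^1$ norm. We write $\|\cdot\|$ for the induced operator norm, which for a matrix is the largest absolute row sum.

Let $H$ be the space of complex row vectors with zero sum. For $K\in\mathcal P_\kappa$ with stationary law $\pi$, let $L$ be the operator $v\mapsto vK$ on $H$. Its eigenvalues are the nontrivial eigenvalues $\lambda_2,\dots,\lambda_N$ of $K$, indexed by decreasing modulus. Since $K-\kappa\mathbf 1\mathbf 1^\top$ also acts on $H$ as $L$,
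$$|\lambda_2|^d\le\|L^d\|\le(1-N\kappa)^d. \tag{1}$$
For $d\ge1$ put $\varepsilon_s=K^d(s,\cdot)-\pi=(\delta_s-\pi)L^d$. The two delayed values are
$$\bar{\mathcal V}(d)=\tfrac12\sum_s\pi(s)\|\varepsilon_s\|_1,\qquad \mathcal T(d)=\sum_s\pi(s)\,\mathrm{KL}(\pi+\varepsilon_s\,\|\,\pi).$$
The symbol $\theta=\theta(K)$ stands for either one, and every result stated for $\theta$ holds for both. Primes refer to a second kernel $K'$. Positive constants $c,C$ may change from line to line.

**Definition 1 (Risk and horizon).** The learner sees a stationary trajectory $S_0,\dots,S_n$. With $\ell(y,\theta)=\min\{1,|y/\theta-1|\}$, the risk of a class $\mathcal C$ of chains is
$$R_n(d;\mathcal C)=\inf_{\hat\theta}\ \sup_{K\in\mathcal C}\ \mathbb E_K\,\ell(\hat\theta,\theta(K)).$$
The class, which may depend on $n$, has *horizon of order* $h_n$ if two conditions hold. First, $R_n(d_n;\mathcal C)\to0$ whenever $d_n=o(h_n)$. Second, for some $C$, $\liminf R_n(d_n;\mathcal C)>0$ whenever $d_n\ge Ch_n$.

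All our upper bounds use the *model-based plug-in* $\theta(\hat K)$, where $\hat K$ is a nearest point of $\mathcal P_\kappa$ to the empirical transition matrix. The next three statements reduce learning to estimates on matrix powers. They are proved in Appendix A.

**Lemma 1 (Values track a norm).** *Let $K,K'\in\mathcal P_\kappa$ and $x=\|L^d\|>0$. Then*
$$\tfrac\kappa2x\le\bar{\mathcal V}(d)\le x,\qquad \tfrac\kappa2x^2\le\mathcal T(d)\le\tfrac4\kappa x^2.$$
*In particular, $\|L'^d\|\ge4x/\kappa$ implies $\theta'\ge2\theta$.*

**Proposition 1 (Upper bound from transient growth).** *Let $K\in\mathcal P_\kappa$ with $L^d\neq0$. Suppose $\|L^j\|\le G\rho^j$ for $0\le j\le d$, where $0<\rho\le1$, and put*
$$\Lambda=dG^2\rho^{d-1}/\|L^d\|.$$
*Then $\ell(\theta',\theta)\le168\kappa^{-4}\Lambda\|K'-K\|$ for all $K'\in\mathcal P_\kappa$. Also $\mathbb E_K\|\hat K-K\|\le8\kappa^{-3}n^{-1/2}$, so the plug-in has expected loss at most $1344\kappa^{-7}\Lambda/\sqrt n$.*

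**Proposition 2 (Lower bound from a segment).** *Suppose $\mathcal C\subseteq\mathcal P_\kappa$ contains the segment from $K$ to $K'$, and $\theta>0$ on $\mathcal C$. If $\theta'\ge(1+\xi)\theta$ with $0<\xi\le1$, then*
$$R_n(d;\mathcal C)\ge\frac{\xi}{12+24\kappa^{-3/2}\sqrt n\,\|K'-K\|}.$$

**Remark 1 (Reversible chains).** A reversible $K\in\mathcal P_\kappa$ satisfies $\|L^j\|\le\max_s\|K^j(s,\cdot)-\pi\|_1\le\kappa^{-1/2}|\lambda_2|^j$ (Szpankowski, 2026, Lemma 2(iv)). Hence $\Lambda\le d/(\kappa|\lambda_2|)$, and the ceiling is learnable for $d=o(\sqrt n)$. This supplies the upper bound left open after Theorem 6 of that paper.

## 3 Revivals

The effect is already present with three states. In this section only, $\pi$ is the circle constant.

**Example 1 (Three states).** Let $d\ge40$, let $\delta=4\sin^2(\pi/(2d))$, and let $t\ge0$ be small. Put
$$K=\frac19\begin{pmatrix}4&4&1\\ 1+3t-3\delta&4-3\delta&4+6\delta-3t\\ 1&1&7\end{pmatrix}.$$
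In the basis $(1,0,-1),(0,1,-1)$ of $H$,
$$3L=\begin{pmatrix}1&1\\ t-\delta&1-\delta\end{pmatrix}.$$
At $t=0$ its eigenvalues are $e^{\pm i\pi/d}$, and the upper right entry of $(3L)^j$ is $\sin(\pi j/d)/\sin(\pi/d)$. This entry climbs to about $d/\pi$ and returns to zero at $j=d$, where $(3L)^d=-I$. For $t>0$ the same entry of $(3L)^d$ is at least $t(d/10)^3$, by the next theorem. So a change of order $d^{-3}$ in two transition probabilities doubles the value. Detecting it takes order $d^6$ observations.

For $k\times k$ matrices, let $J$ have ones on the superdiagonal and zeros elsewhere. Let $E$ have a single one, in position $(k,1)$.

**Theorem 1 (Revival of order $k$).** *Let $k\ge1$, $0<\gamma\le1$ and $d\ge20k$. There is a real $k\times k$ matrix $B=I+\gamma J+Z$, with $Z$ zero outside its last row, such that*

(i) $\|Z\|\le\gamma\big(\exp(10k^3/(\gamma d)^2)-1\big)$;

(ii) $B^d=(-1)^{k+1}I$;

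(iii) $(B+tE)^d(1,k)\ge t\,\gamma^{2k-2}\big(\frac d{5k}\big)^{2k-1}$ *for every $t\ge0$.*

*Proof.* Put $\omega_l=\exp(i\pi(2l-k-1)/d)$ for $1\le l\le k$. These numbers are distinct, form a set closed under conjugation, and satisfy $\omega_l^d=(-1)^{k+1}$. Let $p(z)=\prod_l(z-\omega_l)$ and write $p(1+y)=y^k+c_1y^{k-1}+\dots+c_k$. Define
$$Z(k,k+1-j)=-c_j\gamma^{1-j},\qquad 1\le j\le k.$$
Then $B-I$ is diagonally similar to the companion matrix of $p(1+y)$. So $B$ has the distinct eigenvalues $\omega_l$, which gives (ii).

A conjugate pair $\omega,\bar\omega$ contributes to $p(1+y)$ the factor $y^2+\delta y+\delta$, where $\delta=|1-\omega|^2\le(\pi k/d)^2$. There are at most $k/2$ pairs, and one more factor $y$ if $k$ is odd. Hence all $c_j\ge0$, and
$$1+\|Z\|/\gamma=\gamma^{-k}p(1+\gamma)=\prod_{\text{pairs}}\Big(1+\frac\delta\gamma+\frac\delta{\gamma^2}\Big)\le\exp\frac{\pi^2k^3}{(\gamma d)^2}.$$
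This gives (i).

For (iii), we claim that
$$B^j(1,k)=\gamma^{k-1}h(j),\qquad h(j)=\prod_{l=0}^{k-2}\frac{\sin(\pi(j-l)/d)}{\sin(\pi(l+1)/d)}. \tag{2}$$
Expanding the sines shows that $h(j)$ is a linear combination of the $\omega_l^j$. So both sides of the claimed identity obey the linear recurrence with characteristic polynomial $p$. Both vanish for $0\le j\le k-2$ and equal $\gamma^{k-1}$ at $j=k-1$. This proves (2). In particular, $h(j)\ge0$ for $0\le j\le d$.

Expand $(B+tE)^d$ into words. The $(1,k)$ entry of $B^{j_0}EB^{j_1}\cdots EB^{j_q}$ is $\prod_iB^{j_i}(1,k)\ge0$. Keeping only the words with one $E$ gives
$$(B+tE)^d(1,k)\ge t\gamma^{2k-2}\sum_{j=0}^{d-1}h(j)h(d-1-j).$$
The interval $[d/4+k,\ 3d/4-k-1]$ is invariant under $j\mapsto d-1-j$ and contains at least $d/2-4k\ge d/5$ integers. On it, each numerator in (2) is at least $2^{-1/2}$ and each denominator is at most $\pi k/d$. Thus $h(j)\ge(d/(5k))^{k-1}$ there, and (iii) follows. $\square$

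## 4 The horizon near a given chain

Fix a chain $K_0$ with positive entries and $\lambda_2\ne0$, and let $\kappa$ be half its smallest entry. Call an eigenvalue *peripheral* if its modulus is $|\lambda_2|$. Among the peripheral eigenvalues, let
$$a=\text{the largest algebraic multiplicity},\qquad m=\text{the size of the largest Jordan block},$$
so that $m\le a$. Let $U(r)$ be the set of stochastic matrices $K$ with $\|K-K_0\|\le r$. Below, $r_0\in(0,\kappa]$ is a small radius that depends only on $K_0$.

**Theorem 2 (Exact local horizon).** *For every $0<r\le r_0$ there are $c,C,d_0$, depending on $K_0$ and $r$, such that for all $n\ge1$ and $d\ge d_0$,*
$$c\min\Big\{1,\frac{d^{2a-1}}{\sqrt n}\Big\}\le R_n(d;U(r))\le C\min\Big\{1,\frac{d^{2a-1}}{\sqrt n}\Big\}.$$
*The upper bound holds for all $d\ge1$. The lower bound holds even if the stationary law is known. The horizon of $U(r)$ has order $n^{1/(4a-2)}$.*

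*Proof sketch.* On $U(r)$ the transient growth is $G=O(d^{a-1})$, so Proposition 1 applies with $\Lambda=O(d^{2a-1})$. For the converse, a small fixed change turns an eigenvalue of multiplicity $a$ into a single dominant Jordan block. Replace that block by a revival and apply Proposition 2 in the direction $E$. Details are in Appendix B.2. $\square$

For $m\ge2$ we have $4a-2\ge4m-2>2m$. So the conjectured uniform horizon fails on every fixed neighborhood of every positive chain with a defective peripheral eigenvalue. For $a=m=2$ the true horizon is $n^{1/6}$, against the conjectured $n^{1/4}$.

The conjectured exponent does describe the immediate vicinity of $K_0$. The lower bound here carries out the block-splitting argument that Szpankowski proposed.

**Theorem 3 (The horizon at radius $n^{-1/2}$).** *There are $c,C,n_0$, depending on $K_0$, such that the following holds for $n\ge n_0$. The plug-in has expected loss at most $Cd^m/\sqrt n$ on $U(n^{-1/2})$ for all $d\ge1$, and $R_n(d;U(n^{-1/2}))\ge c$ for all $d\ge Cn^{1/(2m)}$.*

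The proof is in Appendix B.3. The two theorems are compatible because the hard chains of Theorem 2 depend on $d$.

Theorem 2 depends on $a$ and not on $m$, so it also affects reversible chains with a repeated eigenvalue. For these we can determine the cost of each degree of uncertainty about detailed balance.

**Theorem 4 (The price of approximate reversibility).** *Suppose $m=1$, as is the case when $K_0$ is reversible. For all $n,d\ge1$ and $n^{-1/2}\le r\le r_0$,*
$$R_n(d;U(r))\asymp\min\Big\{1,\frac{d\,(1+rd)^{2a-2}}{\sqrt n}\Big\},$$
*with constants depending only on $K_0$. The horizon has order $(n/r^{4a-4})^{1/(4a-2)}$.*

*Proof sketch.* Now $G=O((1+rd)^{a-1})$, and a revival with $\gamma$ of order $r$ fits inside $U(r)$. Details are in Appendix B.4. $\square$

**Example 2 (Stay or resample).** Let $K_0$ stay put with probability $\frac12$ and otherwise jump to a uniform state. Then $m=1$ and $a=N-1$. A learner who knows that the true chain is reversible and near $K_0$ succeeds for $d=o(\sqrt n)$, by Remark 1. A learner who knows only that it is within a small fixed distance of $K_0$ has horizon $n^{1/6}$ for $N=3$, and $n^{1/14}$ for $N=5$.

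## 5 What to bet when late

A learner might hope to use a stale report well without knowing its value. Consider subset betting, the decision that attains the ceiling. A rule $\sigma$ assigns a set $\sigma_s\subseteq\mathcal S$ to each report $s$. On the report $S_{t-d}=s$ it earns $\mathbf 1[S_t\in\sigma_s]-\pi(\sigma_s)$. Its expected gain on a new report and its efficiency are
$$g_K(\sigma)=\sum_s\pi(s)\varepsilon_s(\sigma_s),\qquad e_K(\sigma)=g_K(\sigma)/\bar{\mathcal V}(d)\in[-1,1].$$
A bettor who knows $K$ has efficiency $1$. Put
$$\mathrm{Eff}_n(d)=\sup_{\hat\sigma}\inf_{K\in U(r)}\mathbb E_K\,e_K(\hat\sigma),$$
where $\hat\sigma$ ranges over rules learned from the trajectory.

**Theorem 5 (Zero–one law for learned bets).** *Let $K_0$ be as in Section 4 with $a\ge2$, and fix $0<r\le r_0$. Then*
$$\mathrm{Eff}_n(d_n)\to\begin{cases}1&\text{if }d_n/n^{1/(4a-2)}\to0,\\ 0&\text{if }d_n/n^{1/(4a-2)}\to\infty.\end{cases}$$

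*Proof sketch.* Before the horizon, bet according to $\hat K$. After it, perturb a revival by $+tE$ and by $-tE$. The two chains are indistinguishable and have the same stationary law, but their vectors $\varepsilon_s$ are almost opposite. What a rule wins on one, it nearly loses on the other. Details are in Appendix B.5. $\square$

## 6 Many states

Fix $0<\lambda<b<1$ and let
$$\mathcal K_N=\{K:\ K(s,s')\ge(1-b)/N\text{ for all }s,s',\ \ |\lambda_2|\ge\lambda\}.$$
By (1), the mixing times of these chains are bounded in terms of $b$ alone. So the lower bounds below do not come from slow mixing.

**Theorem 6 (Horizon for $N$ states).** *There are $c,C$, depending only on $\lambda$ and $b$, such that for all $N\ge2$ and $n\ge1$,*
$$R_n(d;\mathcal K_N)\le\frac{[C(1+d/N)]^{2N-3}}{\sqrt n}\qquad(d\ge1),$$
$$R_n(d;\mathcal K_N)\ge c\min\Big\{1,\frac{(cd/N)^{2N-3}}{\sqrt n}\Big\}\qquad(d\ge CN^2).$$
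*Hence, for any sequence $N=N_n$ with $N^{4N-6}\le n$, the horizon has order $Nn^{1/(4N-6)}$.*

*Proof sketch.* Take a chain that stays put, advances along a path, or jumps to a uniform state. It has one Jordan block of size $N-1$. Changing one row turns this block into a revival. Details are in Appendix C. $\square$

With logarithmically many states, no polynomial horizon remains. The construction below stores the past in a position on a path. It is related to the delayed register of Judd and Esposito (2026), which uses $2^q$ states for a memory of $q$ steps, whereas we use $q+2$.

**Theorem 7 (Sharp logarithmic horizon).** *Fix $\eta\in(0,1)$, let $N=n^{o(1)}$, and put*
$$d_b=\frac{\log n}{2\log(b/\lambda)}.$$

(i) *$R_n(d;\mathcal K_N)\to0$ uniformly over $d\le(1-\eta)d_b$.*

(ii) *If $N\ge(1+\eta)d_b+3$, then for large $n$, $R_n(d;\mathcal K_N)\ge\frac1{60}$ for all $d\ge(1+\eta)d_b$.*

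*Both statements remain true if $b=b_n\to1$ with $1-b_n=n^{-o(1)}$.*

*Proof.* Here $\kappa=(1-b)/N=n^{-o(1)}$.

(i) By (1), Proposition 1 applies with $G=1$ and $\rho=b$. Then $\Lambda\le(d/b)(b/\lambda)^d\le n^{(1-\eta)/2+o(1)}$.

(ii) Let $q=\lceil(1+\eta)d_b\rceil\le N-2$. For $t\in[0,1]$, define a kernel $Q_t$ as follows.

- A state $i<q$ moves to $i+1$.
- State $q$ moves to $1$ with probability $t$, and otherwise to $N$.
- State $N-1$ stays put with probability $\lambda/b$, and otherwise moves to $N$.
- All other states, including $N$, move to $N$.

Let $K^{(t)}=bQ_t+\kappa\mathbf 1\mathbf 1^\top$, with operator $L_t$. The vectors $f_i=\delta_i-\delta_N$, $i<N$, form a basis of $H$. Since $f_{N-1}L_t=\lambda f_{N-1}$, every $K^{(t)}$ lies in $\mathcal K_N$.

Let $d\ge q$. At $t=0$ the $d$-th power kills every $f_i$ except $f_{N-1}$, so $\|L_0^d\|\le2\lambda^d$. Also $f_1L_t^q=tb^qf_1$, so the spectral radius of $L_t$ is at least $bt^{1/q}$. Take $t=\kappa^{3/2}n^{-1/2}$. For large $n$,
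$$\frac{\|L_t^d\|}{\|L_0^d\|}\ge\tfrac12\big(t(b/\lambda)^q\big)^{d/q}\ge\tfrac12\kappa^{3/2}n^{\eta/2}\ge\frac4\kappa.$$
Since $\|K^{(t)}-K^{(0)}\|\le2t$, Lemma 1 and Proposition 2 give risk at least $1/(12+48)$. $\square$

As $b\to1$, $d_b$ is asymptotic to Szpankowski's model-free horizon $d^*$ at $|\lambda_2|=\lambda$. On these classes, no estimator improves on that horizon even by a constant factor, although it sees the whole trajectory and knows that the world is Markov.

**Conclusion.** The reach of a fitted model is set by the number of slow modes that can coalesce. Each additional mode adds four to the power of $d$ in the required trajectory length. With logarithmically many states, the worst-case horizon is logarithmic with or without a model.

# Appendix

## A Deferred proofs for the general bounds

For $K\in\mathcal P_\kappa$, all entries of $\pi$ and of $K^d$ are at least $\kappa$. The identity $\pi'-\pi=\pi'(K'-K)+(\pi'-\pi)L$ and (1) give
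$$\|\pi'-\pi\|_1\le\|K'-K\|/\kappa. \tag{3}$$

### A.1 Proof of Lemma 1

For $v\in H$ we have $vL^d=\sum_sv(s)\varepsilon_s$. Hence $x\le\max_s\|\varepsilon_s\|_1\le2x$, which gives the bounds on $\bar{\mathcal V}$. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give
$$\tfrac12\|\varepsilon_s\|_1^2\le\mathrm{KL}(\pi+\varepsilon_s\|\pi)\le\|\varepsilon_s\|_1^2/\kappa,$$
and the bounds on $\mathcal T$ follow. For the last claim, compare the lower bounds for $K'$ with the upper bounds for $K$. $\square$

### A.2 Proof of Proposition 1

*From powers to values.* Put $x=\|L^d\|$ and $\zeta=\|L'^d-L^d\|/x+\|\pi'-\pi\|_1$. Since
$$\varepsilon_s'-\varepsilon_s=(\delta_s-\pi')(L'^d-L^d)+(\pi-\pi')L^d,$$
we have $\|\varepsilon'_s-\varepsilon_s\|_1\le2\zeta x$. A real zero-sum vector $v$ satisfies $|v(A)|\le\|v\|_1/2$ for every set $A$. So for every betting rule $\sigma$,
$$|g_{K'}(\sigma)-g_K(\sigma)|\le2\zeta x. \tag{4}$$
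As $\bar{\mathcal V}=\max_\sigma g_K(\sigma)$, Lemma 1 gives $|\bar{\mathcal V}'/\bar{\mathcal V}-1|\le4\zeta/\kappa$.

For $\mathcal T$, assume $\zeta\le1$, so that $\|\varepsilon_s'\|_1\le4x$. Write
$$\mathrm{KL}(\pi+\varepsilon_s\|\pi)=\sum_{s'}\varphi(\pi(s'),\varepsilon_s(s')),\qquad\varphi(p,u)=(p+u)\log(1+u/p)-u.$$
On the convex set where $p\ge\kappa$ and $p+u\ge\kappa$,
$$|\partial_u\varphi|=|\log(1+u/p)|\le|u|/\kappa,\qquad|\partial_p\varphi|=|\log(1+u/p)-u/p|\le u^2/\kappa^2.$$
So each divergence changes by at most $(4x/\kappa)2\zeta x+16x^2\zeta/\kappa^2\le24\zeta x^2/\kappa^2$. Changing the weights from $\pi$ to $\pi'$ adds at most $4\zeta x^2/\kappa$. Dividing by $\mathcal T\ge\kappa x^2/2$, we obtain for both values
$$\ell(\theta',\theta)\le56\kappa^{-3}\min\{1,\zeta\}. \tag{5}$$
This is trivially true when $\zeta>1$.

*From kernels to powers.* Let $\epsilon=\|K'-K\|$ and $F=L'-L$, so $\|F\|\le\epsilon$. In $(L+F)^d$ there are $\binom dq$ words with exactly $q$ factors $F$. Each has norm at most $G^{q+1}\rho^{d-q}\epsilon^q$. Their sum therefore has norm at most
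$$G\rho^d\,(dG\epsilon/\rho)^q/q!. \tag{6}$$
Since $\|L^d\|\le G\rho^d$, we have $\Lambda\ge dG/\rho\ge1$. If $\Lambda\epsilon\le1$, sum (6) over $q\ge1$ and use $e^u-1\le2u$ on $[0,1]$. This gives $\|L'^d-L^d\|\le2\Lambda\epsilon x$. With (3),
$$\min\{1,\zeta\}\le3\Lambda\epsilon/\kappa, \tag{7}$$
which also holds when $\Lambda\epsilon>1$. Now (5) and (7) prove the first claim.

*The fitted kernel.* Let $n_{ss'}$ count the transitions from $s$ to $s'$, and let $n_s=\sum_{s'}n_{ss'}$. Row $s$ of the empirical matrix is $(n_{ss'}/n_s)_{s'}$, or uniform if $n_s=0$.

The variable $n_{ss'}-n_sK(s,s')$ is a sum of $n$ martingale differences bounded by $1$, so its mean absolute value is at most $\sqrt n$. The same holds for $n_s-\sum_{t<n}\mathbb P(S_t=s\mid S_0,\dots,S_{t-1})$, where the subtracted sum is at least $n\kappa$. Markov's inequality gives $\mathbb P(n_s<n\kappa/2)\le2/(\kappa\sqrt n)$.

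The expected $\ell^1$ error of one row is therefore at most $(2N+4)/(\kappa\sqrt n)\le4N/(\kappa\sqrt n)$. Sum over the rows. Passing to a nearest point of $\mathcal P_\kappa$ at most doubles the error, and $N\le1/\kappa$. $\square$

### A.3 Proof of Proposition 2

Take two kernels of $\mathcal P_\kappa$ at distance $\epsilon$. By the chain rule, $\mathrm{KL}\le\chi^2$ and (3), the divergence between their trajectory laws is at most $\epsilon^2/\kappa^3+n\epsilon^2/\kappa$. Pinsker's inequality gives
$$\mathrm{TV}\le\kappa^{-3/2}\sqrt n\,\epsilon. \tag{8}$$

Cut the segment into $M=\lceil2\kappa^{-3/2}\sqrt n\|K'-K\|\rceil$ equal pieces. The values $\theta_1,\theta_2$ at the ends of some piece satisfy $\theta_2/\theta_1\ge(1+\xi)^{1/M}\ge1+\xi/(2M)$. For every real $y$,
$$\ell(y,\theta_1)+\ell(y,\theta_2)\ge(\theta_2-\theta_1)/\theta_2\ge\xi/(3M).$$
By (8), the two trajectory laws have a common part of mass at least $\frac12$. Integrate the last inequality against that common part, as in Le Cam's two-point method (Tsybakov, 2009). One of the two expected losses is then at least $\xi/(12M)$. $\square$

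## B Deferred proofs for the local horizons

Let $L_0$, $\pi_0$ and $\rho_0=|\lambda_2(K_0)|$ belong to $K_0$. The Jordan form gives
$$\|L_0^j\|\asymp(1+j)^{m-1}\rho_0^j\qquad(j\ge0). \tag{9}$$

### B.1 Transient growth and replacement of a block

Let $P$ be a projection of rank $k$ that commutes with $L$. Let $\nu_1,\dots,\nu_k$ be the eigenvalues of $L$ on its range. If $|\nu_l|\le\rho$ and $\|(L-\nu_l)P\|\le u$ for all $l$, then
$$\|L^jP\|\le\|P\|\sum_{i<k}\binom ji\rho^{j-i}u^i. \tag{10}$$
Indeed, the Cayley–Hamilton theorem and Newton's interpolation formula give $L^jP=\sum_{i<k}\alpha_i\prod_{l\le i}(L-\nu_l)P$. The divided difference $\alpha_i$ is the sum of the $\binom ji$ monomials of degree $j-i$ in $\nu_1,\dots,\nu_{i+1}$.

**Lemma 2 (Uniform transient growth).** *There are $r_0\in(0,\kappa]$ and $C$ such that, for $r\le r_0$, $K\in U(r)$ and $j\ge0$,*
$$|\lambda_2(K)|\ge\rho_0/2,\qquad\|L^j\|\le C(1+j)^{a-1}|\lambda_2(K)|^j.$$
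*If $m=1$, the factor $(1+j)^{a-1}$ can be replaced by $(1+rj)^{a-1}$.*

*Proof.* Choose $0<\rho_1<\rho_2<\rho_0$ with $\rho_2\ge\rho_0/2$, and disjoint closed discs centered at the distinct eigenvalues of $L_0$. Choose them so that the peripheral discs lie in $\{|z|>\rho_2\}$ and the others lie in $\{|z|<\rho_1\}$.

For small $r_0$, the spectrum of $L$ stays inside these discs. The spectral projection $P$ of each disc is a contour integral of the resolvent. It therefore has constant rank and is bounded and Lipschitz on $U(r_0)$ (Kato, 1995, Chapter II). In particular $|\lambda_2(K)|\ge\rho_2$.

Apply (10) with $u=2\|P\|$. A peripheral disc has rank at most $a$ and contributes at most $C(1+j)^{a-1}|\lambda_2(K)|^j$. Any other disc contributes at most $C(1+j)^N\rho_1^j$, which is $O(\rho_2^j)$.

If $m=1$, then $(L-\nu)P$ vanishes at $K_0$ for the center $\nu$ of each peripheral disc. Hence $\|(L-\nu)P\|\le Cr$, and so $|\nu_l-\nu|\le Cr$. For these discs (10) applies with $u=Cr$. $\square$

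*Replacing a block.* Choose a Jordan basis for $L_0$ in which real eigenvalues have real Jordan chains, and conjugate eigenvalues have conjugate Jordan chains. Let $W$ be spanned by some of the Jordan chains of one peripheral eigenvalue $\nu$. Let $W'$ be spanned by the Jordan chains outside $W+\overline W$. Fix a basis $f_1,\dots,f_k$ of $W$, real if $\nu$ is real.

Let $X$ be a $k\times k$ matrix, real if $\nu$ is real. Define $L[X]$ by $f_i\mapsto\sum_jX(i,j)f_j$ on $W$, by the conjugate formula on $\overline W$, and as $L_0$ on $W'$. This operator preserves real vectors. Put
$$K[X](s,\cdot)=\pi_0+(\delta_s-\pi_0)L[X].$$
The real matrix $K[X]$ has row sums $1$, fixes $\pi_0$, and acts on $H$ as $L[X]$. It lies in $\mathcal P_\kappa$ whenever it is within $r_0$ of $K_0$. The map $X\mapsto K[X]$ is affine over the reals. By equivalence of norms, with constants depending on the basis,
$$\|K[X]-K[X']\|\le C\|X-X'\|,\qquad c\|X^d\|\le\|L[X]^d\|\le C(\|X^d\|+\|L_0^d\|). \tag{11}$$

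### B.2 Proof of Theorem 2

*Upper bound.* By Lemma 2, Proposition 1 applies on $U(r)$ with $\rho=|\lambda_2(K)|$ and $G=Cd^{a-1}$. By (1), $\Lambda\le Cd^{2a-1}$.

*Lower bound.* Let $W$ be the full generalized eigenspace of a peripheral eigenvalue $\nu$ of multiplicity $a$. In a Jordan basis, $L_0$ has diagonal $\nu$ on $W$ and superdiagonal entries $0$ or $1$. Replace $\nu$ by $\nu'=(1+\eta)\nu$, and replace each zero on the superdiagonal by $\eta$. Fix $\eta>0$ so small that the resulting kernel lies in $U(r/2)$. After rescaling the basis vectors, this kernel is $K[\nu'(I+J)]$. Put $\rho=|\nu'|>\rho_0$.

Take $B$ from Theorem 1 with $k=a$ and $\gamma=1$, and let $X_t=\nu'(B+tE)$. Since $\|Z\|\to0$ as $d\to\infty$, we have $K[X_t]\in U(r)$ for all large $d$ and all $|t|\le c$. By (9), $\|L_0^d\|\le C\rho^d$. So Theorem 1 and (11) give
$$\|L[X_0]^d\|\le C\rho^d,\qquad\|L[X_t]^d\|\ge c\,t\,d^{2a-1}\rho^d\quad(t\ge0). \tag{12}$$

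Take $t=C_1d^{1-2a}$ with $C_1$ a large constant. By Lemma 1, $\theta(K[X_t])\ge2\theta(K[X_0])$. For large $d$, the segment between these kernels lies in $U(r)$ and has length at most $Cd^{1-2a}$. Proposition 2 gives
$$R_n(d;U(r))\ge\frac1{12+C\sqrt n\,d^{1-2a}}.$$
Every kernel on the segment has stationary law $\pi_0$. $\square$

### B.3 Proof of Theorem 3

Take $n_0\ge r_0^{-2}$.

*Upper bound.* By (9), Proposition 1 applies at $K_0$ with $G=Cd^{m-1}$ and $\Lambda\le Cd^m$. Write $\theta_0=\theta(K_0)$. For $K\in U(n^{-1/2})$,
$$\ell(\theta(\hat K),\theta(K))\le2\ell(\theta(\hat K),\theta_0)+2\ell(\theta(K),\theta_0)\le Cd^m\big(\|\hat K-K\|+n^{-1/2}\big).$$
The first inequality is trivial if either loss on its right exceeds $\frac12$. Otherwise it follows from the triangle inequality and $\theta(K)\ge\theta_0/2$. Now take expectations.

*Lower bound.* Let $W$ be spanned by one peripheral Jordan chain of length $m$, scaled so that $K_0=K[\nu(I+J)]$. Put $X_t=\nu(I+J+tE)$ with $t\ge0$. The matrices $I+J$ and $E$ are nonnegative, so
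$$(I+J+tE)^d(1,m)\ge t\sum_{j=0}^{d-1}\binom j{m-1}\binom{d-1-j}{m-1}=t\binom d{2m-1}.$$
By (9) and (11), $\|L[X_t]^d\|/\|L_0^d\|\ge ctd^m$ for $d\ge2m$. So $t=C_1d^{-m}$ doubles the value when $C_1$ is a large constant.

If $d\ge Cn^{1/(2m)}$ with $C$ large, then $\|K[X_t]-K_0\|\le n^{-1/2}$. Proposition 2 bounds the risk below by a constant. $\square$

### B.4 Proof of Theorem 4

The upper bound follows from Proposition 1, (1) and the second part of Lemma 2.

*Lower bound for $rd\ge C_0$.* Let $W$ be a peripheral eigenspace of dimension $a$, so that $K_0=K[\nu I]$. By (11) there is $c_1\in(0,1]$ such that $\|X-\nu I\|\le3c_1r$ implies $K[X]\in U(r)$.

Take $B$ from Theorem 1 with $k=a$ and $\gamma=c_1r$, and let $X_t=\nu(B+tE)$. Since $m=1$, (9) and (11) give
$$\|L[X_0]^d\|\le C\rho_0^d,\qquad\|L[X_t]^d\|\ge c\,t\,\gamma^{2a-2}d^{2a-1}\rho_0^d\quad(t\ge0).$$
So $t=C_1\gamma(\gamma d)^{1-2a}$ doubles the value for a large constant $C_1$.

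Choose $C_0$ so large that $rd\ge C_0$ implies $d\ge20a$, $\|Z\|\le\gamma$ and $t\le\gamma$. The segment then lies in $U(r)$ and has length at most $C/(d(rd)^{2a-2})$. Proposition 2 gives the claim.

*Lower bound for $rd<C_0$.* It suffices to show $R_n\ge c\min\{1,d/\sqrt n\}$. Let $u=1/(2\sqrt n)$ and $K'=K_0+u(K_0-\mathbf 1\pi_0)$. Then $\|K'-K_0\|\le n^{-1/2}\le r$, $\pi'=\pi_0$, and $\varepsilon_s'=(1+u)^d\varepsilon_s$.

With $\pi$ fixed, both values are convex functions of $(\varepsilon_s)_s$ that vanish at zero. Hence $\theta'\ge(1+u)^d\theta(K_0)$. Apply Proposition 2 with $\xi=\min\{1,du\}$. $\square$

### B.5 Proof of Theorem 5

*Before the horizon.* Let $\hat\sigma$ be optimal for $\hat K$, and take $K'=\hat K$ in Appendix A.2. Applying (4) twice gives $g_K(\hat\sigma)\ge\bar{\mathcal V}-4\zeta x$. So $1-e_K(\hat\sigma)\le8\kappa^{-1}\min\{1,\zeta\}$. By (7) and the bound on $\Lambda$ in Appendix B.2, its expectation is $O(d^{2a-1}/\sqrt n)$ uniformly on $U(r)$.

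*After the horizon.* Use $X_t$ and $\rho$ from Appendix B.2. Fix $y>0$, and put $t=yd^{1-2a}$ and $K_\pm=K[X_{\pm t}]$. For large $d$ both kernels lie in $U(r)$. Their operators are $L_\pm=L[X_0]\pm F$, with $\|F\|\le Ct$. The constants below do not depend on $y$.

The operator $L[X_0]$ has spectral radius $\rho$, so Lemma 2 allows $G=Cd^{a-1}$. Since $a\ge2$, we have $dG\|F\|/\rho\le Cyd^{1-a}\to0$. In $L_+^d+L_-^d$ the words with an odd number of factors $F$ cancel. By (6) and (12), for large $d$,
$$D:=\|L_+^d+L_-^d\|\le C\rho^d+Cd^{a-1}\rho^d(yd^{1-a})^2\le2C\rho^d.$$
Also $\bar{\mathcal V}_+\ge cy\rho^d$, by (12) and Lemma 1.

Both chains have stationary law $\pi_0$, so $\|\varepsilon_s^++\varepsilon_s^-\|_1\le2D$. Hence $|\bar{\mathcal V}_+-\bar{\mathcal V}_-|\le D$, and $|g_+(\sigma)+g_-(\sigma)|\le D$ for every $\sigma$. Therefore
$$e_+(\sigma)+e_-(\sigma)=\frac{g_+(\sigma)+g_-(\sigma)}{\bar{\mathcal V}_+}+e_-(\sigma)\Big(1-\frac{\bar{\mathcal V}_-}{\bar{\mathcal V}_+}\Big)\le\frac{2D}{\bar{\mathcal V}_+}\le\frac Cy.$$

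By (8), the two trajectory laws are at total variation distance at most $Cy\sqrt n\,d^{1-2a}\to0$. Thus $\mathbb E_+e_+(\hat\sigma)+\mathbb E_-e_-(\hat\sigma)\le C/y+o(1)$, uniformly over learned rules. Letting $y\to\infty$ gives $\limsup\mathrm{Eff}_n(d_n)\le0$. Betting on the empty set has efficiency $0$, so the limit is $0$. $\square$

## C Deferred proof for many states

We prove Theorem 6. Put $k=N-1$ and $\kappa=(1-b)/N$. Constants depend only on $\lambda$ and $b$. Since $N\le2(2k-1)$, a factor $C^N$ or a fixed power of $1/\kappa$ can be absorbed into a factor of the form $C^{2k-1}$. Note that $2k-1=2N-3$.

*Upper bound.* Apply (10) with $P=I$, $u=2$ and $\rho=|\lambda_2|\ge\lambda$. With $D=d+N$ and $j\le d$,
$$\sum_{i<k}\binom ji\le(D/k)^{k-1}(1+k/D)^D\le e^k(D/k)^{k-1}.$$
So we may take $G=e^k(2D/(\lambda k))^{k-1}$. By (1), $\Lambda\le dG^2/\lambda\le[C(1+d/N)]^{2k-1}$. Proposition 1 finishes the proof.

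*Lower bound.* Put $\beta=(b-\lambda)/3$, $\rho=\lambda+\beta$ and $\gamma=\beta/\rho$. Take $B=I+\gamma J+Z$ from Theorem 1. Let $Q$ move each state $i<N$ to $i+1$ and keep $N$ fixed. With $f_i=\delta_i-\delta_N$, define
$$K^{(t)}=\rho I+\beta Q+\frac{1-\rho-\beta}N\mathbf 1\mathbf 1^\top+\delta_k^\top w_t,\qquad w_t=\rho\sum_{j=1}^k(Z+tE)(k,j)\,f_j.$$
The last term adds the zero-sum vector $w_t$ to row $k$, so all row sums equal $1$. For $i\le k$,
$$f_iK^{(t)}=\rho f_i+\beta f_{i+1}+\mathbf 1[i=k]\,w_t,\qquad f_N=0.$$
So the operator $L_t$ has matrix $\rho(B+tE)$ in the basis $f_1,\dots,f_k$.

Set
$$t_*=\frac8\kappa\,\gamma^{2-2k}\Big(\frac{5k}d\Big)^{2k-1}=\frac{8\gamma N}{1-b}\Big(\frac{5k}{\gamma d}\Big)^{2k-1}.$$
Let $d\ge CN^2$ with $C$ large. Theorem 1(i) gives $\|Z\|\le\gamma/(2N)$. Using $N^2\le4^{2k-1}$, we also get $t_*\le\gamma/(2N)$.

We check that $K^{(t)}\in\mathcal K_N$ for $0\le t\le t_*$.

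- Each entry of $w_t$ has modulus at most $\rho(\|Z\|+t)\le\beta/N$. Since $1-\rho-\beta=1-b+\beta$, all entries of $K^{(t)}$ are at least $\kappa$.
- We have $|\det B|=1$, and the cofactor of the entry $(k,1)$ is $\pm\gamma^{k-1}$. So $|\det(B+tE)|\ge1-t$. The spectral radius of $L_t$ is then at least $\rho(1-t)^{1/k}\ge\rho(1-\gamma)=\lambda$.

At $t=0$, Theorem 1(ii) gives $\|L_0^d\|=\rho^d$. By Theorem 1(iii), the $k$-th coordinate of $f_1L_{t_*}^d$ is at least $8\rho^d/\kappa$. Since $\|f_1\|_1=2$, we get $\|L_{t_*}^d\|\ge4\rho^d/\kappa$. By Lemma 1, the value at $t_*$ is at least twice the value at $0$. Finally,
$$\kappa^{-3/2}\|K^{(t_*)}-K^{(0)}\|\le2\kappa^{-3/2}t_*\le(CN/d)^{2k-1},$$
and Proposition 2 gives the stated bound.

*The horizon.* Let $h=n^{1/(4N-6)}$, so that $\sqrt n=h^{2N-3}$. The hypothesis $N^{4N-6}\le n$ says $N\le h$. This forces $h\to\infty$, because $n\le h^{4h}$. The upper bound equals $[C(1+d/N)/h]^{2N-3}$, which tends to zero for $d=o(Nh)$. If $d\ge C'Nh$ with $C'$ large, then $d\ge CN^2$ and the lower bound is a positive constant. $\square$

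## D Concluding remarks and open problems

The results concern the temporal information, the ceiling and subset betting. They do not cover the value of an arbitrary fixed Howard payoff, which need not be comparable to a power of $\|L^d\|$.

**Open problems.**

1. Theorems 6 and 7 do not determine the order of the horizon when $N$ lies between about $\log n/\log\log n$ and $\log n$.
2. Around a defective chain, we have the horizon at radius $n^{-1/2}$ and at fixed radius, but not at the radii between.
3. Revivals use non-real eigenvalues. We do not know the uniform horizon when the spectrum is known to be real but the chain may be non-reversible.
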